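# The Critical Step Size and the Steady State of Online Kernel Correntropy Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider online gradient descent with the correntropy-induced loss in the reproducing kernel Hilbert space of a normalized kernel $K$. Its known error bounds let the step size $\eta$ tend to zero and the scaling parameter $\sigma$ tend to infinity. We ask how large a fixed step size the algorithm tolerates when $\sigma$ is not large, and what the iterates then settle to. The critical step size is $4\sqrt2$, against $2$ for least squares. For Gaussian noise of variance $s^2$ and $\sigma\to0$, we prove, for every normalized Mercer kernel and every input distribution, that a steady state exists if and only if $\eta<4\sqrt2$. It is then unique, and it is exactly the Gaussian process centered at the regression function with covariance $\eta s^2K/(4\sqrt2-\eta)$. For smooth kernels on connected domains, the randomly stopped algorithm reaches it from zero. For a class of finite-rank kernels, the same threshold holds at every fixed $\sigma$, also under heavy-tailed noise. Below it all moments of the error stay bounded, and above it the error grows like $t^{1/3}$ almost surely.

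**Keywords:** maximum correntropy criterion; online algorithm; critical step size; Gaussian process; reproducing kernel Hilbert spaces

## 1. Introduction

Least squares regression reacts strongly to large residuals. The maximum correntropy criterion (MCC) [1,2] avoids this by discounting residuals that exceed a scaling parameter $\sigma$. In adaptive filtering it is commonly run online with a fixed step size [3,4]. The iterates then keep fluctuating, and one needs to know whether they are stable and how they are distributed in the long run.

Let $X$ take values in a compact metric space $\mathcal X$, and consider the model
$$Y=f_\rho(X)+\epsilon,$$
where the noise $\epsilon$ is independent of $X$. Let $K$ be a Mercer kernel on $\mathcal X$ with $K(x,x)=1$, as holds for the Gaussian kernel. Write $K_x=K(x,\cdot)$, and let $(\mathcal H_K,\|\cdot\|_K)$ be the reproducing kernel Hilbert space. The correntropy-induced loss of a residual $u$ is $\sigma^2(1-\exp\{-u^2/2\sigma^2\})$, with derivative
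$$\psi_\sigma(u)=u\exp\{-u^2/2\sigma^2\}.$$

**Definition 1.** *For independent copies $(x_t,y_t)$ of $(X,Y)$ and a step size $\eta>0$, the online MCC algorithm is*
$$f_{t+1}=f_t-\eta\,\psi_\sigma(f_t(x_t)-y_t)K_{x_t},\qquad t\ge1.\tag{1}$$
*Unless stated otherwise, $f_1=0$.*

Wang and Hu [5] obtained nearly optimal learning rates for (1), and Guo, Christmann and Shi [6] refined and extended their analysis. In both works $\eta$ decreases and $\sigma$ grows polynomially with the sample size, so that (1) is a perturbation of least squares. The basic estimate of [5] requires $\eta\le1$, and Remark 4 there cautions that a small $\sigma$ may prevent convergence to $f_\rho$.

This paper studies (1) where it is not close to least squares. We find that the opposite extreme, $\sigma\to0$ at a fixed step size, can be solved exactly under Gaussian noise. The stability threshold found there persists at fixed $\sigma$ for a class of kernels that includes the normalized linear filter.

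## 2. Preliminaries and Main Results

Throughout, the law $\rho_X$ of $X$ has full support and $f_\rho\in\mathcal H_K$. The error is $e_t=f_t-f_\rho$. Let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$, and let $\overline{\mathcal H}$ be the closure of $\mathcal H_K$ in that space.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of the integral operator of $K$. By Mercer's theorem [7], there is an orthonormal basis $\{k_i\}$ of $\mathcal H_K$ with
$$\langle k_i,k_l\rangle_\rho=\lambda_i\delta_{il},\qquad \sum_ik_i(x)^2=1,\qquad\sum_i\lambda_i=1.$$
For $e\in\overline{\mathcal H}$ put
$$w_i(e)=\lambda_i^{-1}\langle e,k_i\rangle_\rho,\qquad P_Ne=\sum_{i\le N}w_i(e)k_i,\qquad\Lambda_N=\sum_{i>N}\lambda_i.$$
If $\mathcal H_K$ has finite dimension, any larger $N$ is replaced by that dimension.

We observe the algorithm at an independent geometric time $\tau$ with mean $T\ge2$, that is, $\mathbb P(\tau=t)=T^{-1}(1-T^{-1})^{t-1}$. For small $\sigma$, the natural time scale is $\sigma^{-3}$.

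**Definition 2.** *Fix $\eta$. A probability measure $\mu$ on $\overline{\mathcal H}$ with $\int\|e\|_\rho^2\,d\mu<\infty$ is a steady state if it is the limit in law of $e_\tau$, in $L^2_{\rho_X}$, along some sequence with $\sigma\to0$ and $\sigma^3T\to\infty$. The initial functions $f_1\in\mathcal H_K$ may vary along the sequence and may be random, independently of the sample.*

In particular, this covers limits of stationary laws of (1) whenever the limit has finite mean squared error.

**Theorem 1.** *Let $\epsilon\sim N(0,s^2)$ with $s>0$. A steady state exists if and only if $\eta<4\sqrt2$. In that case it is unique, and it is the law $\gamma$ of the centered Gaussian process with covariance $cK$, where*
$$c=\frac{\eta s^2}{4\sqrt2-\eta}.\tag{2}$$
*Equivalently, the $w_i$ are independent $N(0,c)$ under $\gamma$. Its mean squared error is $c$.*

To reach this state from $f_1=0$, we assume that for some $c_0,d>0$,
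$$\rho_X\{x':\|K_{x'}-K_x\|_K\le u\}\ge c_0u^d\quad(x\in\mathcal X,\ 0<u\le1),\qquad \Lambda_N=O(N^{-l})\ \text{ for every }l.\tag{3}$$
Both conditions hold for a $C^\infty$ kernel on a cube, such as the Gaussian kernel, when $\rho_X$ has a density bounded below. Indeed, $x\mapsto K_x$ is then Lipschitz, and polynomials approximate it faster than any power of their degree.

**Theorem 2.** *Let $\epsilon\sim N(0,s^2)$, $\eta<4\sqrt2$ and $f_1=0$. Suppose that $\mathcal X$ is connected and (3) holds. If $\sigma\to0$, $\sigma^3T\to\infty$ and $T=O(\sigma^{-3-1/20})$, then $f_\tau-f_\rho$ converges in law to $\gamma$ in $L^2_{\rho_X}$.*

Our last result concerns a fixed $\sigma$ and uses two conditions.

- **(N)** The noise has a positive $C^1$ density $p_\epsilon$ with $p_\epsilon(u)+|up_\epsilon'(u)|=O(|u|^{-1-\alpha})$ as $|u|\to\infty$, for some $\alpha\in(0,1)$.
- **(C)** The space $\mathcal H_K$ has finite dimension. For some $u_0>0$ and every $f$ with $\|f\|_K=1$, the law of $f(X)$ has a density $q_f$ on $[-u_0,u_0]$. The map $(f,u)\mapsto q_f(u)$ is continuous, and $q_f(0)>0$.

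Condition (N) covers Gaussian, Student and Cauchy noise. Condition (C) holds for the linear kernel on the unit sphere of $\mathbb R^n$, $n\ge2$, with any positive continuous input density.

**Theorem 3.** *Assume (N) and (C), and let $f_1=0$.*

*(i) If $\eta<4\sqrt2$, then $\sup_t\mathbb E\|e_t\|_K^l<\infty$ for all $\sigma>0$ and $l>0$.*

*(ii) If $\eta>4\sqrt2$, then for every $\sigma>0$, almost surely all limit points of $\|e_t\|_K^3/t$ lie in*
$$\tfrac{3\sqrt\pi}{4}\,\sigma^3\eta\,(\eta-4\sqrt2)\,\big[\min_fq_f(0),\ \max_fq_f(0)\big].$$

*(iii) If $\eta<4\sqrt2$ and $\epsilon\sim N(0,s^2)$, then $e_\tau$ converges in law to $\gamma$ and $\mathbb E\|e_\tau\|_\rho^2\to c$ whenever $\sigma\to0$ and $\sigma^3T\to\infty$.*

**Remark 1.** *A least squares update replaces the coordinate $v$ of the error along $K_x$ by $(1-\eta)v+\eta\epsilon$. This gives the familiar variance $\eta s^2/(2-\eta)$. At the other end of the range of $\sigma$, the same formula holds with $4\sqrt2$ in place of $2$. Thus, under Gaussian noise, a vanishing $\sigma$ costs time but causes neither bias nor a blow-up of the variance. Classical Gaussian limits for stochastic gradient methods [8] require $\eta\to0$, whereas here $\eta$ is fixed.*

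**Remark 2.** *The closest earlier work is by Chen et al. [4], on linear filters. Assuming that a steady state exists and that the prediction error is Gaussian, they derive a fixed-point equation for its variance. For normalized inputs it reads*
$$c=\frac\eta2(c+s^2)\left(\frac{c+s^2+\sigma^2}{2c+2s^2+\sigma^2}\right)^{3/2},$$
*which reduces to (2) at $\sigma=0$. So the value (2) is implicit in their work. Theorems 1 and 2 remove both assumptions in this limit, identify the whole law, and apply in infinite dimension.*

**Remark 3.** *In [9] (Section V.A) it is shown that a scalar noiseless MCC filter never diverges, whatever the step size. The vector case with noise is left open there, with simulations suggesting that the probability of divergence is usually zero. Under (N) and (C), Theorem 3 shows that this probability is $0$ for $\eta<4\sqrt2$ and $1$ for $\eta>4\sqrt2$.*

**Remark 4.** *Testing a mollified stationary equation against the logarithm of its solution is a technique of Bogachev, Krylov and Röckner [10]. Entropies of finite-dimensional marginals were used by Holley and Stroock [11]. We also use Stein's characterization of the normal law [12] and drift arguments in the manner of Lamperti [13]. The ingredients specific to MCC are a reversible structure in the limit $\sigma\to0$ and the use of the reciprocal correntropy as a Lyapunov function.*

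We close this section with the limits of these results. Theorem 2 concerns a random iterate and a restricted range of $T$. For general kernels and $\eta\ge4\sqrt2$, we exclude steady states but do not prove divergence. At fixed $\sigma$, we do not treat $\eta=4\sqrt2$ or kernels outside (C).

## 3. Proofs of Main Results

Until the proof of Theorem 3 the noise is Gaussian and $\sigma\le1$. By rescaling, we take $s=1$. Put
$$p(v)=\exp\{-v^2/2\},\qquad\beta=\frac{4\sqrt2}\eta,\qquad b=\beta-1,\qquad\nu=\frac{\beta}{\eta\sigma^3(T-1)}.$$
Thus $\eta<4\sqrt2$ means $b>0$, and then $c=1/b$. Let $\partial_x$ denote differentiation in the direction $K_x$, and define
$$\mathcal AF(e)=\int p(e(x))\big[\partial_x^2F(e)-\beta e(x)\,\partial_xF(e)\big]\,d\rho_X(x).$$

To motivate what follows, note that $K(x,x)=1$ gives $\partial_x\log p(e(x))=-e(x)$. The integrand is therefore $Q^{-1}\partial_x\big(Q\,p(e(x))\,\partial_xF\big)$ with $Q=\exp\{-b\|e\|_K^2/2\}$, and $Q$ does not depend on $x$.

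In Lemma 1 and Proposition 1, the constants $C$ depend only on $\eta$.

**Lemma 1.** *Let $F$ and its derivatives $\partial_x^lF$, $l\le3$, be continuous and uniformly bounded. Then*
$$\mathbb E(\mathcal AF+\mathcal RF)(e_\tau)=\nu\big(\mathbb EF(e_\tau)-\mathbb EF(e_1)\big),\tag{4}$$
*where*
$$|\mathcal RF(e)|\le C\sigma\int\max_{1\le l\le3}\ \sup_{|h|\le\eta\sigma}|\partial_x^lF(e+hK_x)|\,d\rho_X(x).$$
*In particular, every steady state satisfies $\int\mathcal AF\,d\mu=0$ when $F$ is a $C_b^\infty$ function of finitely many $w_i$. Moreover, for $\nu\le1$ and $N\ge0$,*
$$\mathbb E\|(I-P_N)(e_\tau-e_1)\|_K^2\le C\nu^{-2}\Lambda_N.\tag{5}$$

**Proof.** Since $|\psi_\sigma|\le\sigma$, Taylor's formula and Lemma A1 give
$$\mathbb E[F(e_{t+1})-F(e_t)\mid e_t]=\eta\sigma^3\beta^{-1}(\mathcal AF+\mathcal RF)(e_t).$$
The geometric law satisfies
$$(T-1)\,\mathbb E[F(e_{\tau+1})-F(e_\tau)]=\mathbb EF(e_\tau)-\mathbb EF(e_1),\tag{6}$$
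which proves (4). For a $C_b^\infty$ function of finitely many coordinates, $\mathcal AF$ is bounded and continuous on $\overline{\mathcal H}$, so we may pass to the limit.

Next, $\int\|(I-P_N)K_x\|_K^2\,d\rho_X=\Lambda_N$. By Lemma A1, the increment $(I-P_N)(e_{t+1}-e_t)$ has conditional mean of norm at most $C\sigma^3\Lambda_N^{1/2}$ and conditional second moment at most $C\sigma^3\Lambda_N$. Sum the drift and martingale parts separately and use $\mathbb E\tau^2\le2T^2$ to obtain (5). □

The next proposition is the main tool. For $b>0$ and a given $N\ge1$, let $\mathrm{Ent}(\mu,\delta)$ be the relative entropy of the law of $(w_i(e))_{i\le N}+\delta\xi$ with respect to $N(0,(b^{-1}+\delta^2)I_N)$. Here $e\sim\mu$ and $\xi\sim N(0,I_N)$ are independent. By the data processing inequality, $\mathrm{Ent}(\mu,\delta)$ is nonincreasing in $\delta$.

**Proposition 1.** *Let $\mu$ be one of the following:*

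- *the law of $e_\tau$, where $b>0$, $e_1\sim\mu_0$ and $\mathbb E\|e_1\|_K^2<\infty$;*
- *a steady state, in which case we put $\sigma=\nu=0$ and omit all entropy terms.*

*Let $e\sim\mu$ and $x\sim\rho_X$ be independent, and put $v=e(x)$ and $w=(w_i(e))_{i\le N}$. Suppose that $0<\delta\le1/2$, $\Lambda_N\le\delta^8$, $\mathbb E\|e-P_Ne\|_\rho^2\le\delta^8$ and*
$$\Theta:=\delta^{1/3}+\nu\,\mathrm{Ent}(\mu_0,\delta/2)+\sigma\delta^{-5}(N+\mathbb E|w|^2)\le1.$$
*Then*
$$\nu\,\mathrm{Ent}(\mu,\delta)\le C\Theta.\tag{7}$$
*Furthermore, let $a$ be measurable with $|a|\le1$, let $\chi\in C_c^\infty(\mathbb R)$, and let $F$ be a $C_b^\infty$ function of $w_1,\dots,w_M$ with $M\le N$. Then*
$$\Big|\mathbb E\big[a(x)\{(\chi'(v)-bv\chi(v))F+\chi(v)\,\partial_xF\}\big]\Big|\le C_F\,\Theta^{1/2}\|\chi/p\|_{C^2},\tag{8}$$
*where $C_F$ depends only on $F$ and $\eta$.*

**Proof.** *Step 1: the smoothed equation.* Take $\xi$ independent of $(e,x)$, and put
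$$k=(k_i(x))_{i\le N},\qquad\omega=w+\delta\xi,\qquad\zeta=k\cdot\xi,\qquad\tilde v=k\cdot\omega=P_Ne(x)+\delta\zeta.$$
Let $m$ be the density of $\omega$, let $m_0$ be its analogue for $\mu_0$, and let $\varphi_\delta$ be the density of $\delta\xi$. Write $\langle\cdot\rangle=\mathbb E[\,\cdot\mid x,\omega]$, and let $\|\cdot\|_l$ be the $L^l$ norm of a random variable. On functions of $\omega$, $\partial_x$ means $k\cdot\nabla$.

For bounded $g$ we have $m\langle g(v)\rangle=\int g(e(x))\varphi_\delta(\omega-w)\,d\mu(e)$. Hence
$$\partial_x(m\langle g(v)\rangle)=-\delta^{-1}m\langle g(v)\zeta\rangle,\qquad\partial_x^2(m\langle g(v)\rangle)=\delta^{-2}m\langle g(v)(\zeta^2-|k|^2)\rangle.\tag{9}$$
Define $\bar p=\langle p(v)\rangle$ and $j=\langle p(v)(\beta v-\zeta/\delta)\rangle$, so that
$$mj=\partial_x(m\bar p)+\beta m\langle vp(v)\rangle.\tag{10}$$
By the conditional Cauchy–Schwarz inequality, $J_\delta:=\mathbb E[j^2/\bar p]$ is finite. Lemma 1 with $F(e)=\varphi_\delta(\omega-w)$ gives
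$$\int\partial_x(mj)\,d\rho_X=\nu(m-m_0)+\mathcal E,\qquad|\mathcal E|\le C\sigma\delta^{-3}m\int\langle\exp\{C|\zeta|\}\rangle\,d\rho_X.\tag{11}$$
The bound on $\mathcal E$ uses $\sigma\le\delta/2$, which follows from $\Theta\le1$, and the identity
$$\varphi_\delta(\delta\xi-hk)=\varphi_\delta(\delta\xi)\exp\{h\zeta/\delta-h^2|k|^2/2\delta^2\}.$$

Put $b_\delta=b/(1+b\delta^2)$ and
$$U=\log\big((2\pi\delta^2)^{N/2}m\big)+b_\delta|\omega|^2/2.$$
By (9), $r:=j-\bar p\,\partial_xU$ equals $r_1+r_2$, where
$$r_1=-\delta^{-1}\langle(p(v)-\bar p)\zeta\rangle-\langle p'(v)\rangle,\qquad r_2=\langle(bv-b_\delta\tilde v)p(v)\rangle.$$

*Step 2: a first bound on $r$.* Since $\|v-\tilde v\|_2\le2\delta$,
$$\mathbb E[r_2^2/\bar p]\le\mathbb E[(bv-b_\delta\tilde v)^2p(v)]\le C\delta^2.$$
The function $p^{1/4}$ is bounded and Lipschitz, and $\mathbb E\min\{1,|v-P_Ne(x)|\}^8\le\delta^8$. Hence $\|p(v)^{1/4}-p(\tilde v)^{1/4}\|_8\le C\delta$. By the conditional Minkowski inequality, $D=|p(v)^{1/4}-\bar p^{1/4}|$ also satisfies $\|D\|_8\le C\delta$.

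Now $|p(v)-\bar p|\le4(p(v)+\bar p)^{3/4}D$ and $|p'|\le Cp^{3/4}$. The conditional Hölder inequality gives
$$|r_1|\le C\bar p^{3/4}\big(1+\delta^{-1}\langle D^4\zeta^4\rangle^{1/4}\big).$$
Therefore
$$\mathbb E[r_1^4/\bar p^3]\le C,\qquad\mathbb E[r^2/\bar p]\le C.\tag{12}$$

*Step 3: the entropy inequality.* Jensen's inequality gives $|U|\le C\delta^{-2}(|\omega|^2+\mathbb E|w|^2)$, so $\int|U\mathcal E|\,d\omega\le C\Theta$. Multiply (11) by $U$ and integrate by parts:
$$\mathbb E[j(j-r)/\bar p]=\nu\int U(m_0-m)\,d\omega-\int U\mathcal E\,d\omega.$$
To justify this, test with $L\arctan(U/L)$ times a smooth cutoff at radius $R$, and let $R\to\infty$ and then $L\to\infty$. Dominated convergence applies because $j$ and $j\,\partial_xU=j(j-r)/\bar p$ are integrable.

By Gibbs' inequality, the first term on the right is at most $\nu(\mathrm{Ent}(\mu_0,\delta)-\mathrm{Ent}(\mu,\delta))$. Using $2jr\le j^2+r^2$, we obtain
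$$J_\delta+2\nu\,\mathrm{Ent}(\mu,\delta)\le\mathbb E[r^2/\bar p]+C\Theta.\tag{13}$$

*Step 4: $r$ is small.* Steps 1–3 also hold at scale $\delta/2$, with larger constants. Thus $J_{\delta/2}\le C$ by (12) and (13). At that scale, (10) gives $\iint|\partial_x(m\bar p)|\,d\omega\,d\rho_X\le C$.

The function $m\bar p$ at scale $\delta$ is the convolution of the one at scale $\delta/2$ with $\varphi_{\sqrt3\delta/2}$. Its first and second $\partial_x$-derivatives therefore have $L^1(d\omega\,d\rho_X)$ norms at most $C$ and $C/\delta$. Apply (9), and replace $p(v)$ by $p(\tilde v)$ and $|k|^2$ by $1$ at a cost of $C\delta$. This yields
$$\mathbb E\big[p(\tilde v)\big(|\langle\zeta\rangle|+|\langle\zeta^2\rangle-1|\big)\big]\le C\delta.\tag{14}$$
Taylor's formula gives $\|p(v)-p(\tilde v)+\delta\zeta p'(\tilde v)\|_2\le C\delta^2$. Hence
$$\mathbb E\big|r_1-p'(\tilde v)\big(\langle\zeta^2\rangle-\langle\zeta\rangle^2-1\big)\big|\le C\delta.$$
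Since $|p'|\le Cp^{1/2}$, the Cauchy–Schwarz inequality and (14) give $\mathbb E|r_1|\le C\delta^{1/2}$. By (12) and Hölder's inequality,
$$\mathbb E[r_1^2/\bar p]\le(\mathbb E|r_1|)^{2/3}\big(\mathbb E[r_1^4/\bar p^3]\big)^{1/3}\le C\delta^{1/3}.$$
Now (13) gives (7) and $J_\delta\le C\Theta$.

*Step 5: proof of (8).* Let $u=\chi/p$ and $\Phi=a(x)u(\tilde v)F(\omega)$. By (10),
$$\big|\mathbb E[p(v)(\partial_x\Phi-\beta v\Phi)]\big|=|\mathbb E[j\Phi]|\le J_\delta^{1/2}\|\Phi\|_\infty.$$
Here $\partial_x\Phi=a(x)\big(|k|^2u'(\tilde v)F(\omega)+u(\tilde v)\partial_xF(\omega)\big)$. Replacing $(\tilde v,\omega,|k|^2)$ by $(v,w,1)$ costs at most $C_F\delta\|u\|_{C^2}$. Since $p(u'-\beta vu)=\chi'-bv\chi$, we obtain (8). □

Estimate (8) gives no information when the error is so large that nearly every sample is rejected. The next lemma shows that this event is rare.

**Lemma 2.** *Let $b>0$, $f_1=0$ and $\sigma\le\nu^8\le1$. Then, with $C$ depending on $\eta$, $K$ and $f_\rho$,*
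$$\mathbb P\big(\min_x|e_\tau(x)|\ge L\big)\le C(\nu+L^{-2})\qquad\text{for all }L>0.$$

**Proof.** Let $V(e)=\int p(e(x))\,d\rho_X$, and define the probability measure $d\pi=V^{-1}p(e(x))\,d\rho_X$. Put
$$g=\int e(x)K_x\,d\pi,\qquad A=\iint e(x')^2K(x,x')^2\,d\pi\,d\pi,\qquad B=\iint K(x,x')^2\,d\pi\,d\pi.$$
Differentiation gives $\partial_xV=-Vg(x)$ and $\mathcal AV=V^2(A-B+\beta\|g\|_K^2)$. Also $B\le1$ and $\int g^2\,d\pi\le\min\{A,\|g\|_K^2\}$. For $F=(V+\nu^2)^{-1}$ we have $VF\le1$, and therefore
$$\mathcal AF\le(VF)^2\Big(B-A-\beta\|g\|_K^2+2\int g^2\,d\pi\Big)\le1-\min\{1,b\}(VF)^2A.$$
Since $|\mathcal RF|\le C\sigma\nu^{-8}\le C$, equation (4) yields, at $e=e_\tau$,
$$\nu\,\mathbb EF+\min\{1,b\}\,\mathbb E[(VF)^2A]\le C.$$
The first term shows that $\mathbb P(V\le\nu^2)\le C\nu$.

Partition $\mathcal X$ into $n_0$ Borel sets such that $K(x,x')\ge1/2$ whenever $x,x'$ lie in the same set. Then $B\ge1/(4n_0)$. If $V>\nu^2$ and $\min|e|\ge L$, it follows that $(VF)^2A\ge L^2/(16n_0)$. Markov's inequality finishes the proof. □

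We can now prove the main results.

**Proof of Theorem 1.** Let $\mu$ be a steady state. For each $\delta\le1/2$, Proposition 1 applies with $N$ large and $\Theta=\delta^{1/3}$. Hence the left side of (8) vanishes.

Take $a=k_i$ and $\chi(v)=\chi_0(v/L)$, where $\chi_0=1$ near zero, and let $L\to\infty$. Integrating over $x$ gives
$$\lambda_i\,\mathbb E[\partial F/\partial w_i-bw_iF]=0.$$
By Lemma A3, $b>0$ and $\mu=\gamma$.

Conversely, let $b>0$. For a large integer $n$, put $\delta=n^{-6}$ and determine $T$ from $\sigma$ by $\nu=1/n$. Start from $e_1=P_NW$ with $W\sim\gamma$, so that $\mathrm{Ent}(\mu_0,\delta/2)=0$. By (5), we can choose $N$, independently of $\sigma$, so that both tail conditions of Proposition 1 hold. Estimate (5) with $N=0$ also gives $\mathbb E|w|^2\le C(N+n^2)$. We can therefore choose $\sigma\le1/n$ so small that $\Theta\le2n^{-2}$.

Now (7) gives $\mathrm{Ent}(\mu,\delta)\le C/n$. By Pinsker's inequality, the total variation distance between the laws of
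$$P_Ne_\tau+\delta\sum_{i\le N}\xi_ik_i\qquad\text{and}\qquad P_NW+\delta\sum_{i\le N}\xi_ik_i$$
tends to zero. These random functions are within root mean square distance $C\delta$ of $e_\tau$ and $W$, respectively. Thus $e_\tau$ converges in law to $\gamma$ as $n\to\infty$. □

**Proof of Theorem 2.** The hypotheses give $\nu\to0$ and $\sigma\le C\nu^{20}$. Write $e=e_\tau$. Constants may now depend on everything except $\sigma$ and $T$.

*Step 1: a norm bound.* Put $a_0=b/(32\beta)$ and fix $0<\kappa\le1/8$ with $2d\kappa<a_0$. Take $N=\lceil\nu^{-\kappa}\rceil$ and $\delta=\nu^3$. For small $\nu$, (3) and (5) give
$$\Lambda_N\le\nu^{25},\qquad\mathbb E\|e-P_Ne\|_K^2\le C,\qquad\mathbb E\|e-P_Ne\|_\rho^2\le C\Lambda_N\le\delta^8,\qquad\mathbb E|w|^2\le C\nu^{-2}.$$
Since $\mu_0$ is the point mass at $-f_\rho$,
$$\mathrm{Ent}(\mu_0,\delta/2)\le C\big(N\log(1/\delta)+\|f_\rho\|_K^2\big)\le\nu^{-2\kappa}.$$
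Proposition 1 thus applies with $\Theta\le C\nu^{1-2\kappa}$. The variational inequality for relative entropy gives $\frac14b_\delta\mathbb E|\omega|^2\le\mathrm{Ent}(\mu,\delta)+\frac N2\log2$. Together with (7), this yields
$$\mathbb E\|e\|_K^2\le C\nu^{-2\kappa}.\tag{15}$$

*Step 2: a level that the error rarely approaches.* Define $L>0$ by $\exp\{\beta L^2\}=\nu^{-1/8}$. The right side of (8) is $O(\nu^{1/4})$ whenever $\|\chi/p\|_{C^2}\le C\exp\{\beta L^2\}$. All cutoffs below have derivatives bounded independently of $L$.

Let $S=\{v:L-1\le|v|\le L+1\}$. Choose a smooth $h_1$ with values in $[0,1]$, equal to $1$ on $S$ and supported in $\{L-2\le|v|\le L+2\}$. Fix a smooth $h_0$ supported in $[-1,1]$ with $\int h_0p^b=1$. Put
$$h=h_1-h_0\int h_1p^b,\qquad\chi(v)=p(v)^{-b}\int_{-\infty}^vhp^b.$$
Then $\chi$ is supported in $[-L-2,L+2]$ and $\chi'-bv\chi=h$. Moreover,
$$\|\chi/p\|_{C^2}\le CL^2\exp\{\beta(L+2)^2/2\}\le C\exp\{\beta L^2\}.$$
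By (8) with $a=F=1$,
$$\mathbb P(v\in S)\le C\exp\{-bL^2/4\}+C\nu^{1/4}\le C\nu^{a_0}.\tag{16}$$

*Step 3: connectedness.* Suppose that $\|e\|_K\le\nu^{-2\kappa}$ and $|e(x_0)|=L$ for some $x_0$. By (3), $e(x)\in S$ on a set of measure at least $c_0\nu^{2d\kappa}$. Hence (15) and (16) show that $|e|$ takes the value $L$ with probability at most
$$C\nu^{2\kappa}+C\nu^{a_0-2d\kappa}\longrightarrow0.$$
Otherwise, since $\mathcal X$ is connected, either $|e|<L$ everywhere or $|e|>L$ everywhere. By Lemma 2 the second alternative has vanishing probability. So the event $G=\{\|e\|_\infty<L\}$ has probability tending to one.

*Step 4: the limit.* Let $0\le\chi_L\le1$ be smooth, equal to $1$ on $[-L,L]$ and supported in $[-L-1,L+1]$. Apply (8) with $\chi=v\chi_L$ and $a=F=1$. The term containing $\chi_L'$ vanishes in the limit by (16), so
$$\mathbb E[1_G\|e\|_\rho^2]\le\mathbb E[v^2\chi_L(v)]\le1/b+o(1).\tag{17}$$
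Next apply (8) with $\chi=\chi_L$ and $a=k_i$. The contribution of $G^c$ tends to zero by (17) and the Cauchy–Schwarz inequality. We obtain
$$\mathbb E\big[1_G(\partial F/\partial w_i-bw_iF)\big]\longrightarrow0.$$
Given $G$, the coordinates $w_1,\dots,w_M$ have bounded second moments by (17). By Lemma A3 they converge in law to independent $N(0,1/b)$ variables. Finally, (17), Fatou's lemma and $\sum_i\lambda_i=1$ give
$$\limsup\mathbb E[1_G\|e-P_Me\|_\rho^2]\le\Lambda_M/b.$$
Letting $M\to\infty$ proves convergence in law in $L^2_{\rho_X}$. □

**Proof of Theorem 3.** Let $R_t=\|e_t\|_K$, and condition on $e_t=Rf$ with $\|f\|_K=1$. With $v=Rf(x_t)$,
$$Z:=R_{t+1}^2-R^2=-2\eta v\,\psi_\sigma(v-\epsilon)+\eta^2\psi_\sigma(v-\epsilon)^2.$$
By Lemma A2, $D(v)=\mathbb E[Z\mid v]$ satisfies
$$|D(v)|\le C\sigma^3(1+|v|)^{-1-\alpha},\qquad\int D(v)\,dv=\sigma^3\Gamma,\qquad\Gamma=\tfrac{\sqrt\pi}2\eta(\eta-4\sqrt2).$$
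Hence, as $R\to\infty$, condition (C) gives
$$R\,\mathbb EZ=\int_{|v|\le u_0R}q_f(v/R)D(v)\,dv+O(\sigma^3R^{-\alpha})=\sigma^3\big(\Gamma q_f(0)+o(1)\big).$$
Since $|v|\le R$, we also have $|Z|\le C(1+R)$ and $\mathbb EZ^2\le C\sigma^3(1+R)^{1-\alpha}$. Expanding $(R^2+Z)^{l/2}$, we find for every real $l$ that
$$\mathbb E[R_{t+1}^l-R_t^l\mid e_t=Rf]=\tfrac l2\,\sigma^3R^{l-3}\big(\Gamma q_f(0)+o(1)\big).\tag{18}$$
These estimates are uniform in $f$ and in bounded $\sigma$.

(i) Here $\Gamma<0$. Choose a ball containing $e_1$ outside which the drift of $R^{l'}$ is at most $-c_1R^{l'-3}$ for $l'=l,l+3,l+6$, where $c_1>0$. Start the chain outside this ball. Let $u_n(l')$ be the expectation of $R^{l'}$ after $n$ steps, restricted to paths that have not entered the ball. Then
$$u_{n+1}(l')\le u_n(l')-c_1u_n(l'-3).$$
The three sequences are nonincreasing, so
$$u_{2n}(l)\le\frac{u_n(l+3)}{c_1n}\le\frac{u_0(l+6)}{(c_1n)^2}.$$
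Steps have length at most $\eta\sigma$, so all excursions from the ball start in a fixed bounded set. Decomposing according to the last visit to the ball gives $\mathbb ER_t^l\le C+C\sum_{n\ge1}n^{-2}$.

(ii) Here $\Gamma>0$. On bounded sets, positivity of $p_\epsilon$ gives a uniform lower bound on the probability that $\sigma/2\le|v-\epsilon|\le\sigma$ and $v(v-\epsilon)\le0$. On that event $Z$ exceeds a positive constant. Thus $\sup_tR_t=\infty$ almost surely.

By (18), $1/R_t$ is a supermartingale outside a large ball. For large $R_0$, the probability of returning to $\{\|e\|_K\le R_0\}$ from radius $R$ is therefore at most $R_0/R$. Consequently $R_t\to\infty$ almost surely.

The drift of $R_t^3$ is bounded, so $\mathbb ER_t^3\le Ct$ and
$$\mathbb E(R_{t+1}^3-R_t^3)^2\le C\,\mathbb E(1+R_t)^{3-\alpha}\le Ct^{1-\alpha/3}.$$
By the martingale strong law, the martingale part of $R_t^3$ is $o(t)$ almost surely. Equation (18) with $l=3$ gives the claim.

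(iii) For $\sigma\le1$, the drift of $R_t^6$ is $O(\sigma^3)$ on bounded sets. By (18), it is everywhere at most $\sigma^3(C-c_1R_t^3)$, with constants independent of $\sigma$. Identity (6) applies to $F=\|e\|_K^6$, since $R_t\le Ct$. It gives
$$c_1\mathbb ER_\tau^3\le C+\frac{R_1^6}{\sigma^3(T-1)}.$$
Thus $e_\tau$ is tight in the finite-dimensional space $\mathcal H_K$, and $\|e_\tau\|_\rho^2$ is uniformly integrable. Every limit point is a steady state, and so equals $\gamma$ by Theorem 1. □

## Appendix A. Useful Lemmas

**Lemma A1.** *For $\epsilon\sim N(0,1)$, uniformly in $v$,*
$$\mathbb E\psi_\sigma(v-\epsilon)=\sigma^3vp(v)+O(\sigma^4),\qquad\mathbb E\psi_\sigma(v-\epsilon)^2=\frac{\sigma^3p(v)}{2\sqrt2}+O(\sigma^4),\qquad\mathbb E|\psi_\sigma(v-\epsilon)|^3=O(\sigma^4).$$

**Proof.** Let $p_\epsilon$ be the noise density. Substituting $v-\epsilon=\sigma u$, and integrating by parts in the first case, gives
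$$\begin{aligned}\mathbb E\psi_\sigma(v-\epsilon)&=-\sigma^3\int\exp\{-u^2/2\}\,p_\epsilon'(v-\sigma u)\,du,\\ \mathbb E\psi_\sigma(v-\epsilon)^2&=\sigma^3\int u^2\exp\{-u^2\}\,p_\epsilon(v-\sigma u)\,du.\end{aligned}\tag{A1}$$
Now use that $p_\epsilon=p/\sqrt{2\pi}$ and its derivative are Lipschitz. The third bound follows from the second and $|\psi_\sigma|\le\sigma$. □

**Lemma A2.** *Under (N), uniformly for bounded $\sigma$,*
$$|v\,\mathbb E\psi_\sigma(v-\epsilon)|+\mathbb E\psi_\sigma(v-\epsilon)^2\le C\sigma^3(1+|v|)^{-1-\alpha}.$$
*Moreover,*
$$\int v\,\mathbb E\psi_\sigma(v-\epsilon)\,dv=\sqrt{2\pi}\,\sigma^3,\qquad\int\mathbb E\psi_\sigma(v-\epsilon)^2\,dv=\tfrac{\sqrt\pi}2\sigma^3.$$

**Proof.** The formulas (A1) remain valid. The bound follows from $1+|v|\le(1+|v-\sigma u|)(1+\sigma|u|)$. The identities follow from Fubini's theorem and $-\int vp_\epsilon'(v-\sigma u)\,dv=1$. □

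**Lemma A3.** *Let $w$ be an integrable random vector in $\mathbb R^M$ with $\mathbb E[\partial F/\partial w_i]=b\,\mathbb E[w_iF]$ for all $i$ and all $F\in C_b^\infty$. Then $b>0$ and $w\sim N(0,b^{-1}I_M)$.*

**Proof.** Taking trigonometric $F$ shows that the characteristic function satisfies $b\nabla\phi(t)=-t\phi(t)$. Since $\phi$ is continuous and $\phi(0)=1$, we have $b\ne0$. Thus $\phi(t)=\exp\{-|t|^2/2b\}$, and boundedness forces $b>0$. □

## References

1. Liu, W.; Pokharel, P.P.; Principe, J.C. Correntropy: Properties and applications in non-Gaussian signal processing. *IEEE Trans. Signal Process.* **2007**, *55*, 5286–5298.
2. Feng, Y.; Huang, X.; Shi, L.; Yang, Y.; Suykens, J.A.K. Learning with the maximum correntropy criterion induced losses for regression. *J. Mach. Learn. Res.* **2015**, *16*, 993–1034.
3. Zhao, S.; Chen, B.; Principe, J.C. Kernel adaptive filtering with maximum correntropy criterion. In Proceedings of the International Joint Conference on Neural Networks, 2011.
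4. Chen, B.; Xing, L.; Liang, J.; Zheng, N.; Principe, J.C. Steady-state mean-square error analysis for adaptive filtering under the maximum correntropy criterion. *IEEE Signal Process. Lett.* **2014**, *21*, 880–884.
5. Wang, B.; Hu, T. Online gradient descent for kernel-based maximum correntropy criterion. *Entropy* **2019**, *21*, 644.
6. Guo, Z.C.; Christmann, A.; Shi, L. Optimality of robust online learning. *Found. Comput. Math.* **2024**; arXiv:2304.10060.
7. Cucker, F.; Zhou, D.X. *Learning Theory: An Approximation Theory Viewpoint*; Cambridge University Press: Cambridge, UK, 2007.
8. Pflug, G.C. Stochastic minimization with constant step-size: Asymptotic laws. *SIAM J. Control Optim.* **1986**, *24*, 655–666.
9. Chen, B.; Xing, L.; Zhao, H.; Zheng, N.; Principe, J.C. Generalized correntropy for robust adaptive filtering. *IEEE Trans. Signal Process.* **2016**, *64*, 3376–3387; arXiv:1504.02931.
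10. Bogachev, V.I.; Krylov, N.V.; Röckner, M. Regularity of invariant measures: The case of non-constant diffusion part. *J. Funct. Anal.* **1996**, *138*, 223–242.
11. Holley, R.; Stroock, D. Diffusions on an infinite dimensional torus. *J. Funct. Anal.* **1981**, *42*, 29–63.
12. Stein, C. *Approximate Computation of Expectations*; Institute of Mathematical Statistics: Hayward, CA, USA, 1986.
13. Lamperti, J. Criteria for the recurrence or transience of stochastic process. I. *J. Math. Anal. Appl.* **1960**, *1*, 314–330.
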